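# Longest Expected Wait First: Constant-Factor Probing of Independent Sources with Doubling Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Schedule Optimization problem of Mahmoody, Kornaropoulos and Upfal, a monitor probes $c$ of $n$ nodes per step so as to minimize the expected number of undiscovered items. Their approximation guarantees assume fixed generating rates. We allow bursty, history-dependent processes and compete with the best schedule that adapts to everything it observes. We assume that the nodes are independent and that a probe reveals the history of the probed node.

Our main result concerns a simple rule: probe the nodes whose undiscovered items have the largest expected total waiting time. Suppose that this forecast grows by at most a constant factor when the time since the last probe doubles. Then the rule is within a constant factor of optimal at every horizon, with no extra probes. The factor is large, but depends only on the doubling parameters.

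The condition holds for martingale rates, for rates redrawn at memoryless change points, and for Hawkes processes with nonincreasing kernels and branching ratio bounded below one. It also holds for every hidden Markov process with $m$ states, where the factor is $2^{O(m^2)}$ regardless of rates and mixing times. For hidden Markov processes with Bernoulli outputs, unknown parameters can be learned at an additive cost logarithmic in the horizon. For stationary processes with known past, slightly more probes and an estimate of the optimal cost can replace the doubling condition.

## 1 Introduction

We study how to discover new items quickly in a large system when only a few of its nodes can be examined at a time. Mahmoody, Kornaropoulos and Upfal [14] formulated this as the *Schedule Optimization* problem and gave constant-factor schedules for nodes with fixed rates. They identified unknown, changing rates as the realistic case, and proposed an algorithm that converges to the best memoryless schedule. Its analysis keeps the rates fixed.

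Changing rates alter the nature of the problem. With fixed, known rates, a probe teaches us nothing about the future. With changing rates it does, and an optimal schedule must weigh the items that a probe collects against the information that it brings. Three kinds of sources illustrate this.

*Breaking News.* A site is quiet until a story breaks, and then publishes heavily for a while. Its rate jumps at times that the monitor does not see.

*Conversations.* Each post on a forum provokes further posts, so the current rate depends on the whole past.

*Degrading Machines.* A machine moves among hidden health states, and its error reports are only noisy evidence of the state.

In each case, finding an optimal schedule is a partially observed control problem whose state space is exponential in $n$. We show that, up to a constant factor, it is enough to forecast the expected number of items at each node.

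### 1.1 Our Contribution

Throughout, the nodes are independent and a probe reveals the history of its node. We first observe that every schedule that ignores its observations can lose a factor $\Omega(n)$, even when each node has only two states. This includes all memoryless and cyclic schedules.

Our main result (Theorem 1) analyzes *Longest Expected Wait First* (LEWF). This rule ranks the nodes by the conditional expectation of the total time that their undiscovered items have waited. If doubling the time since a probe multiplies this quantity by at most $K$, then LEWF is within a factor $K^{O(\log K)}$ of every adaptive schedule, at every horizon. The bound needs no stationarity and does not depend on $n$, $c$ or the rates. The condition permits arbitrarily large bursts. It excludes only sharp surges whose timing can be predicted.

Next we verify the condition for the standard models of the three sources above. In particular, a version of it holds for every hidden Markov process with $m$ states (Theorem 2). This gives a $2^{O(m^2)}$-approximation using $O(nm^2)$ amortized arithmetic operations per step. To our knowledge, no constant-factor guarantee against adaptive schedules was known for this problem with hidden Markov or self-exciting sources.

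We then drop the doubling condition for stationary processes whose past is known. Given a constant-factor overestimate of the optimal long-run cost, a threshold on the same forecast achieves a factor depending only on $\varepsilon$, with $\lceil(1+5\varepsilon)c\rceil$ probes per step (Theorem 3).

Finally, we give an algorithm for hidden Markov nodes with Bernoulli outputs that knows only the bound $m$. Its total cost over $T$ steps is at most $2^{O(m^2)}$ times that of the best fully informed schedule, plus $O(m^2n^3c^{-2}\log(T+1))$ (Theorem 4).

We have not optimized the constants. For $K=4$, Theorem 1 gives $2^{21}$.

## 2 Related Work

With fixed rates, Schedule Optimization is essentially the *Maintenance Scheduling* or *Data Broadcast* problem [1,4]. It has small constant-factor approximations [4] and, for a constant number of channels, an approximation scheme [13]. In this case LEWF ranks nodes by $\pi_i\tau_i(\tau_i+1)/2$, where $\pi_i$ is the rate and $\tau_i$ is the time since the last probe. This is the known Whittle index for age of information over reliable channels [12]. Work on *Web Crawling* optimizes related objectives for Poisson changes [2], also with noisy side signals [5]. In our model the rates themselves evolve unobserved.

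Our problem is a *Restless Bandit* [17], a class that is PSPACE-hard in general [15]. Guha, Munagala and Shi [10] gave a $(2+\varepsilon)$-approximation for maximizing reward from two-state arms whose state is revealed when played, and extended it to a class of monotone bandits. Zhang, Hong and Wang [18] obtained an additive $O(1/\sqrt n)$ gap per arm for fully observed finite-state arms, assuming bounded mixing times and a budget proportional to $n$. Our main guarantee is multiplicative, holds for $c=1$, and allows states that are never revealed.

The closest techniques come from *Broadcast Scheduling*, in which the waiting items are visible. There, Longest Wait First is constant-competitive when given several times the speed of the optimum, as shown by Edmonds and Pruhs [9] and by Chekuri, Im and Moseley [6]. We follow their plan of charging part of the cost to the optimum and the rest to a fraction of the algorithm's own cost. The use of the later half of a waiting period, and the accompanying estimate on unions of intervals, come from [6]. The new steps are Lemmas 2 and 3. They compare two schedules that hold different information, and they remove the need for extra speed.

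Some restriction on the processes is needed. On deterministic processes, LEWF is Longest Wait First, whose ratio at equal speed is unbounded [9]. The finite-horizon problem is then offline broadcast scheduling, for which superconstant hardness of approximation is known [3].

## 3 Model and Problem Definition

At each step $t=0,1,2,\dots$, node $i\in\{1,\dots,n\}$ produces an observation. The observation determines the number $a_i(t)$ of items generated at that step, and may carry other data. We assume $\mathbb E[a_i(t)]<\infty$, and write $H_i(t)$ for the observations of node $i$ before step $t$. We make two standing assumptions.

1. The processes of different nodes are independent, and probing does not affect them.
2. A probe of node $i$ at step $t\ge1$ discovers all its items generated before $t$, and reveals $H_i(t)$.

The second assumption holds, for example, when the observations are the items themselves and these carry time stamps. Except in Section 4.6, the laws of the processes are known.

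**Definition 1 (Schedule).** A *$c$-schedule* probes at most $c$ nodes at each step, chosen as a function of an independent random seed and of everything revealed so far. It is *oblivious* if its choices do not depend on what is revealed.

We take $c\le n$, and regard every node as probed at time $0$.

**Definition 2 (Cost).** Let $Q^{\mathcal S}(t)$ be the number of undiscovered items just before the probes of step $t$. Then
$$\operatorname{cost}_T(\mathcal S)=\sum_{t=1}^T\mathbb E[Q^{\mathcal S}(t)],\qquad \operatorname{cost}(\mathcal S)=\limsup_{T\to\infty}\frac{\operatorname{cost}_T(\mathcal S)}{T}.$$

The second quantity is the cost used in [14].

**Definition 3 (Forecast).** For $s\le t$, let
$$W_i(s,t)=\sum_{v=s}^{t-1}(t-v)\,a_i(v),\qquad F_i(s,t)=\mathbb E[W_i(s,t)\mid H_i(s)].$$

If node $i$ was last probed at time $s$, then $W_i(s,t)$ is the total time its undiscovered items have waited by step $t$. The *forecast* $F_i(s,t)$ is known at time $s$ and is nondecreasing in $t$.

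**Definition 4 (Doubling).** Let $K\ge2$, and let $w_0\ge1$ be an integer. Node $i$ is *$(K,w_0)$-doubling* if, almost surely,
$$F_i(s,s+2w)\le K\,F_i(s,s+w)\qquad\text{for all } s\ge0,\ w\ge w_0 .$$
It is *$K$-doubling* if this holds with $w_0=1$.

**Definition 5 (LEWF).** At step $t$, let $s_i<t$ be the time of the last probe of node $i$. The $c$-schedule LEWF probes $c$ nodes with the largest values of $F_i(s_i,t)$, breaking ties by any fixed rule.

## 4 Results

We begin with an example showing that a good schedule must react to its observations. We then prove a lower bound on the cost of every schedule and use it to analyze LEWF. The remaining subsections treat concrete processes, stationary processes and unknown parameters.

All intervals are sets of integers. Fix a horizon $T$. The probes of node $i$ cut $[0,T)$ into intervals $[r,f)$, which we call the *gaps* of the schedule at that node. For an interval $e=[r,f)$ at node $i$, write $W(e)=W_i(r,f)$ and $F(e)=F_i(r,f)$. Directly from the definitions,
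$$\sum_{t=1}^TQ^{\mathcal S}(t)=\sum_{\text{gaps } g \text{ of }\mathcal S}W(g)\ \ge\ \sum_{i=1}^n\sum_{v=0}^{T-1}a_i(v).\tag{1}$$
Also, if $e_1,\dots,e_p$ are disjoint subintervals of an interval $g$, all at the same node, then
$$W(e_1)+\dots+W(e_p)\le W(g).\tag{2}$$

### 4.1 On Oblivious Schedules

**Proposition 1.** *There is a system of $n$ two-state nodes in which every oblivious 1-schedule has cost at least $(n+1)/2$, while some 1-schedule has cost at most $16$.*

*Proof.* Each node is initially *active* with probability $1/n$. At each step, with probability $n^{-4}$, its state is redrawn from this distribution. An active node generates one item per step, and an inactive node generates none.

Let $\tau_i(t)$ be the time since the last probe of $i$ before $t$. An oblivious schedule has $\mathbb E[Q(t)]=\frac1n\sum_i\mathbb E[\tau_i(t)]$. Each value below $t$ is taken by at most one $\tau_i(t)$. Hence $\mathbb E[Q(t)]\ge(n+1)/2$ for $t\ge n$.

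Now consider the schedule that runs round-robin at odd steps. At even steps it probes the least recently probed node among those last seen active. Let $t>6n$, and let $k$ be the number of nodes active at step $t-1$, so $\mathbb E[k^2]\le2$.

Suppose no state is redrawn in $[t-6n,t)$. After step $t-4n$ the schedule knows the active nodes, and it probes each of them in $[t-2k,t)$. The inactive nodes hold no items at step $t$, so $Q(t)\le2k^2$. The supposition fails with probability at most $6/n^2$, and $Q(t)\le2n^2$ always. Thus $\mathbb E[Q(t)]\le4+12$. ∎

These nodes are $8$-doubling by Proposition 2(ii) below, so LEWF has cost $O(1)$ on them.

### 4.2 Lower Bound on Optimal Cost

We run two schedules $\mathcal A$ and $\mathcal S$ on the same realization of the processes. They make different probes and so hold different information. However, when either one probes a node, it learns everything that the other has seen of that node.

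Fix a node $i$. Let $\mathcal G_s$ be the $\sigma$-field generated by $H_i(s)$, the entire processes of all other nodes, and the seeds of both schedules.

**Lemma 1.** *(a) For each of the two schedules, the gaps at node $i$ that start at or before $s$ are $\mathcal G_s$-measurable, including their right endpoints.*

*(b) Let $\mathcal I$ be a random set of intervals at node $i$, within a fixed finite range. If each event $\{[s,t)\in\mathcal I\}$ belongs to $\mathcal G_s$, then $\mathbb E\sum_{e\in\mathcal I}W(e)=\mathbb E\sum_{e\in\mathcal I}F(e)$.*

*Proof.* Up to and including the choice of its first probe of $i$ after time $s$, a schedule has seen nothing of node $i$ beyond $H_i(s)$. All these choices are therefore determined by $\mathcal G_s$, which proves (a).

By independence, $\mathbb E[W_i(s,t)\mid\mathcal G_s]=F_i(s,t)$. Multiply by the indicator of $[s,t)\in\mathcal I$, take expectations, and sum over $s$ and $t$. This proves (b). ∎

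Let $L$ be a power of two. The *stretch* of a gap $[t,t+\ell)$ of $\mathcal S$ is the interval $[t,t+L\ell)$, which may extend beyond $T$. A gap of $\mathcal A$ is *covered* if it lies within the stretch of a single gap of $\mathcal S$ at the same node. Otherwise it is *exposed*. Put
$$C(L)=L^{\log_2K}+L(w_0-1).$$

**Lemma 2.** *If all nodes are $(K,w_0)$-doubling, then*
$$\mathbb E\sum_{e\text{ covered}}F(e)\le C(L)\operatorname{cost}_T(\mathcal S).$$
*For $L=1$, the inequality holds with factor $1$ for arbitrary processes.*

*Proof.* By Lemma 1(a), the event that $[r,f)$ is a covered gap of $\mathcal A$ belongs to $\mathcal G_r$. By Lemma 1(b), it suffices to bound $\mathbb E\sum_{e\text{ covered}}W(e)$. For $L=1$, the bound follows from (1) and (2).

In general, assign each covered gap to one gap of $\mathcal S$ whose stretch contains it. Those assigned to gaps shorter than $w_0$ have length at most $L(w_0-1)$. Each of their items contributes at most this amount to $W$. By (1), their expected total is at most $L(w_0-1)\operatorname{cost}_T(\mathcal S)$.

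For the others, let $g$ range over the gaps of $\mathcal S$ of length at least $w_0$, and let $g^+$ be the stretch of $g$. By (2), their expected total is at most
$$\mathbb E\sum_gW(g^+)=\mathbb E\sum_gF(g^+)\le K^{\log_2L}\,\mathbb E\sum_gF(g)=K^{\log_2L}\,\mathbb E\sum_gW(g).$$
Both equalities use Lemma 1. The last expression is at most $L^{\log_2K}\operatorname{cost}_T(\mathcal S)$. ∎

### 4.3 Constant-Factor Approximation Schedule

Our main theorem even allows the competing schedule to make more probes than LEWF.

**Theorem 1.** *Let the nodes be independent and $(K,w_0)$-doubling. Let $\sigma\ge1$, and let $L$ be the least power of two with $L\ge\max\{168\sigma K,\,2w_0\}$. For every $T$ and every schedule $\mathcal S$ that makes at most $\sigma c$ probes per step, the $c$-schedule LEWF satisfies*
$$\operatorname{cost}_T(\mathrm{LEWF})\le2\,C(L)\operatorname{cost}_T(\mathcal S).$$
*The same inequality holds for the long-run cost. For $\sigma=w_0=1$, the factor is $K^{O(\log K)}$.*

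Lemma 2 pays for the covered gaps. To leave a gap exposed, $\mathcal S$ must probe its node often beforehand. The next lemma uses this to show that exposed gaps are rare. It holds for each realization and makes no assumption on $\mathcal A$ or on the processes.

The *tail* of a gap $[r,f)$ of length $w$ is the interval $[r+\lceil w/2\rceil,f)$.

**Lemma 3.** *Let $L\ge8$, and let $\mathcal S$ make at most $\sigma c$ probes per step. Every exposed gap has length greater than $L$. If $J$ is any set of exposed gaps, possibly at different nodes, and $U$ is the union of their tails, then*
$$|J|\le\frac{84\,\sigma c}{L}\,|U|.$$

*Proof.* Let $e=[r,f)$ be exposed, with length $w$. Every gap $[t,t+\ell)$ of $\mathcal S$ at the same node with $t\le r$ satisfies
$$L\ell<f-t.\tag{3}$$
For the gap that contains $r$, this gives $L\ell<w+\ell-1$, so $w>L$. In particular, the tail of $e$ has $\lfloor w/2\rfloor\ge w/3$ elements. Call $e$ *late* if $r\ge w$, and *early* otherwise.

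*Late gaps.* Let $e\in J$ be late. Applying (3) to the gap of $\mathcal S$ that contains $r-w$ gives $L\ell<2w+\ell$, so that gap is shorter than $w/2$. Hence the gaps of $\mathcal S$ at this node that start in $(r-w,r]$ have total length greater than $w/2$. Let $e$ send a charge $2\ell/w$ to each of them, where $\ell$ is the length of the receiving gap. Then $e$ sends at least $1$ in total. By (3), each receiving gap satisfies $L\ell<2w$.

Fix a gap $[t,t+\ell)$ of $\mathcal S$. List the gaps that charge it in time order, with starts $r_j$ and lengths $w_j$. They are disjoint and satisfy $r_j-w_j<t\le r_j$. Therefore
$$w_j>r_j-t\ge w_1+\dots+w_{j-1},$$
and so $w_j\ge2^{j-2}w_1$ for $j\ge2$. The total charge received is
$$\sum_j\frac{2\ell}{w_j}\le\frac{6\ell}{w_1}<\frac{12}{L}.$$

Each receiving gap starts with an actual probe of $\mathcal S$, at a step in $[f-2w,f)$ for some $e\in J$. We claim that the union of these intervals has at most $6|U|$ elements. Let $[x,y)$ be a maximal interval of $U$ that contains the tail of $e$. Then $2w\le6(f-x)$, and so
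$$f-2w\ge6x-5f\ge6x-5y.$$
Thus $[f-2w,f)\subseteq[y-6(y-x),y)$, and summing over the maximal intervals proves the claim.

It follows that at most $6\sigma c|U|$ gaps receive a charge. Hence $J$ has at most $72\sigma c|U|/L$ late gaps.

*Early gaps.* Let $z$ be the largest right endpoint of an early gap in $J$, if there is one. That gap is longer than $z/2$, so $z\le6|U|$.

An early gap has $f>2r$. Thus the right endpoints of two early gaps at the same node differ by a factor greater than two. For each $j\ge0$, a node therefore has at most one early gap with $z2^{-j-1}<f\le z2^{-j}$. If it has one, then (3) with $t=0$ shows that $\mathcal S$ probes the node at a positive step smaller than $z2^{-j}/L$. At most $\sigma cz2^{-j}/L$ nodes are probed so soon.

Summing over $j$, the set $J$ has at most $2\sigma cz/L\le12\sigma c|U|/L$ early gaps. ∎

We state the next lemma for a general index, since Section 4.6 needs it in that form.

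**Lemma 4.** *Let $I_i(s,t)\ge0$ be nondecreasing in $t$ and satisfy the inequality of Definition 4. Suppose that $\mathcal A$ probes $c$ nodes with the largest values of $I_i(s_i,t)$, either at every step (put $\alpha=1$) or at every even step (put $\alpha=3$). Let $\mathcal S$ make at most $\sigma c$ probes per step, where $\sigma\ge1$. If $L\ge\max\{168\alpha\sigma K,\,2w_0\}$, then*
$$\sum_{\text{gaps } e \text{ of }\mathcal A}I(e)\le2\sum_{e\text{ covered}}I(e).$$

*Proof.* For an exposed gap $e=[r,f)$ of length $w$ at node $i$, let $b(e)=I_i(r,r+\lceil w/2\rceil)$. Since $w>L\ge2w_0$, we have $I(e)\le Kb(e)$.

For $\theta>0$, let $J_\theta$ be the set of exposed gaps with $b(e)>\theta$, and let $U_\theta$ be the union of their tails. Let $N_\theta$ be the number of all gaps of $\mathcal A$ with $I(e)>\theta$.

At each step of $U_\theta$, some node with index above $\theta$ is not probed. If $\mathcal A$ follows the index at that step, it ends $c$ gaps whose indices exceed $\theta$. Every maximal interval of $U_\theta$ has at least two elements, so at least a third of the steps in $U_\theta$ are even. In both cases, $c|U_\theta|\le\alpha N_\theta$.

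Lemma 3 now gives $|J_\theta|\le84\alpha\sigma N_\theta/L$. Integrating over $\theta$,
$$\sum_{e\text{ exposed}}I(e)\le K\int_0^\infty|J_\theta|\,d\theta\le\frac{84\alpha\sigma K}{L}\int_0^\infty N_\theta\,d\theta\le\frac12\sum_eI(e).$$
The covered gaps account for the rest of the sum. ∎

*Proof of Theorem 1.* Take $\mathcal A=\mathrm{LEWF}$ and $I=F$. By (1) and Lemmas 1, 4 and 2,
$$\operatorname{cost}_T(\mathrm{LEWF})=\mathbb E\sum_eF(e)\le2\,\mathbb E\sum_{e\text{ covered}}F(e)\le2\,C(L)\operatorname{cost}_T(\mathcal S).$$
LEWF does not depend on $T$, so dividing by $T$ and taking upper limits gives the long-run statement. ∎

### 4.4 On Processes with Doubling Forecasts

We consider one node and omit its subscript. For a fixed $s$, let $B(w)$ be the conditional expected number of items generated in $[s,s+w)$. Then
$$G(w):=F(s,s+w)=B(1)+\dots+B(w).$$
We use two simple facts. First, if $B(2k)\le\kappa B(k)$ for all $k\ge1$, then
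$$G(2w)=\sum_{k=1}^w\bigl(B(2k-1)+B(2k)\bigr)\le2\kappa\,G(w).\tag{4}$$
Second, the doubling inequality is linear. It is therefore enough to prove it conditioned on more information than $H(s)$, and then average.

**Proposition 2.** *The following nodes are doubling.*

*(i) If $\mathbb E[a(v)\mid H(s)]$ is nonincreasing in $v\ge s$ for every $s$, the node is $4$-doubling. This includes a fixed rate, a rate drawn once from a prior, and a rate that evolves as a martingale.*

*(ii) Suppose that $a(t)$ is drawn with mean $\pi(t)$. The rate $\pi(t)$ equals $\pi(t-1)$, except that with probability $\delta$ it is redrawn from a fixed distribution of finite mean. For any $\delta$ and any initial value $\pi(-1)$ of finite mean, the node is $8$-doubling.*

*(iii) Suppose that, given the past, $a(t)$ has mean $\mu+\sum_{v<t}h(t-v)a(v)$, as in a Hawkes process. If $\mu\ge0$ and $h\ge0$ is nonincreasing with $\sum_{u\ge1}h(u)=\rho<1$, the node is $4/(1-\rho)$-doubling.*

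*Proof.* (i) Here $B(2k)\le2B(k)$, and (4) applies.

(ii) Condition also on the rates before $s$. Let $x=\pi(s-1)$, and let $\bar\pi$ be the mean of a redrawn rate. The expected rate at step $s-1+u$ is
$$\lambda_u=\bar\pi+(x-\bar\pi)(1-\delta)^u.$$
For $u\ge0$ this sequence is nonnegative, and it is either nonincreasing or nondecreasing and concave. In both cases $\lambda_{2u-1},\lambda_{2u}\le2\lambda_u$ for $u\ge1$. Thus $B(2k)\le4B(k)$.

(iii) For $t\ge s$, let $b(t)=\mu+\sum_{v<s}h(t-v)a(v)$, which is nonincreasing in $t$. Let $B_0(w)=\sum_{t=s}^{s+w-1}b(t)$. The conditional means $\lambda(t)=\mathbb E[a(t)\mid H(s)]$ satisfy
$$\lambda(t)=b(t)+\sum_{s\le v<t}h(t-v)\lambda(v).$$
Summing over $t$ gives $B_0(w)\le B(w)\le B_0(w)+\rho B(w)$. Hence $B(2k)\le B_0(2k)/(1-\rho)\le2B(k)/(1-\rho)$. ∎

A node is *hidden Markov with $m$ states* if it is driven by a time-homogeneous Markov chain on at most $m$ states. Given the chain, each observation is drawn independently from a distribution determined by the current state. The chain may be reducible, periodic or arbitrarily slow.

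**Theorem 2.** *Every hidden Markov node with $m$ states is $(81^{m+1},\,m+1)$-doubling.*

The proof is an extrapolation bound for linear recurrences, of the kind used in Turán's power sum method [16].

*Proof.* Let $P$ be the transition matrix, and let $\lambda$ be the column vector of mean item counts in the states. Let $\nu$ be the row vector of conditional state probabilities at time $s$. Then
$$B(w+1)=B(w)+\nu P^w\lambda,\qquad G(w+1)=G(w)+B(w+1).$$
So the vector $(\nu P^w,B(w),G(w))$ evolves by multiplication with a fixed block triangular matrix $\Phi$, with diagonal blocks $P,1,1$. All $m+2$ eigenvalues of $\Phi$ have modulus at most one, and $G(w)=x\Phi^wy$ for suitable vectors $x,y$.

Put $d=m+1$. Given $w\ge d$, let $h=\lfloor w/d\rfloor\ge1$ and $N=4d$. Then $dh\le w$ and $2w\le Nh$. Let $z_1,\dots,z_{d+1}$ be the eigenvalues of $\Phi^h$, with multiplicity. By Newton's interpolation formula, the remainder of $z^N$ modulo the characteristic polynomial of $\Phi^h$ is
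$$R(z)=\sum_{j=0}^{d}\gamma_j\prod_{l=1}^{j}(z-z_l),$$
where $\gamma_j$ is the sum of all $\binom Nj$ monomials of degree $N-j$ in $z_1,\dots,z_{j+1}$.

Write $R(z)=\sum_{k=0}^dR_kz^k$. Since every $|z_l|\le1$,
$$\sum_{k=0}^d|R_k|\le\sum_{j=0}^d\binom Nj2^j\le3^N.$$
The Cayley–Hamilton theorem gives $G(Nh)=\sum_kR_kG(kh)$. As $G$ is nonnegative and nondecreasing,
$$G(2w)\le G(Nh)\le3^NG(dh)\le81^{m+1}G(w).\qquad∎$$

**Corollary 1.** *For independent hidden Markov nodes with $m$ states each, LEWF is within a factor $2^{O(m^2)}$ of every $c$-schedule, at every horizon. Given the likelihoods of the observations, it uses $O(nm^2)$ amortized arithmetic operations per step.*

*Proof.* The factor follows from Theorems 1 and 2. Updating $\nu$ by Bayes' rule takes $O(m^2)$ operations per revealed observation, and so does advancing a forecast by one step. ∎

### 4.5 On Stationary Processes without Doubling

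In this subsection, each node follows an arbitrary stationary process indexed by all integers. Only items generated from time $0$ on are counted. The earlier observations are known to every schedule and are included in $H_i(s)$. Lemmas 1–3 hold unchanged. Let $\Lambda=\sum_i\mathbb E[a_i(0)]>0$, and let $\mathrm{OPT}$ be the infimum of the long-run costs of $c$-schedules. By (1), $\Lambda\le\mathrm{OPT}$.

**Theorem 3.** *Let the nodes be independent and stationary, with known past. Given $0<\varepsilon\le1$ and a number $\Gamma\ge\mathrm{OPT}$, there is a schedule that uses the processes only through their forecasts, makes at most $\lceil(1+5\varepsilon)c\rceil$ probes per step, and has long-run cost at most*
$$(2+1/\varepsilon)\,\Gamma+O\bigl(\varepsilon^{-2}\log(2/\varepsilon)\bigr)\,\Lambda .$$

The schedule has three parameters $\theta$, $M$ and $k$. Each node draws an independent uniform phase modulo $M$, and issues a *forced request* at every step with that phase. After any request at time $s$, its next request comes at the first $t$ with $F_i(s,t)\ge\theta$, unless a forced request comes earlier.

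From step $1$ on, a requesting node joins a first-in first-out queue, unless it is already there. After the arrivals of each step, the first $k$ nodes in the queue (or all, if there are fewer) are probed and leave. This can be implemented, because the history revealed by a probe determines the node's next request.

The threshold is a forecast version of the classical rule for TCP acknowledgment [8]. Following a virtual policy for each node is an idea also used in [11].

Let $q(t)$ be the queue length after the arrivals of step $t$. The requests of a node may be strongly correlated over time. The next lemma avoids this difficulty by counting distinct nodes.

**Lemma 5.** *Suppose that different nodes request independently, and that the expected number of requests at each step is at most $k/(1+\varepsilon)$. Then $\mathbb E[q(t)]=O(k\varepsilon^{-2}\log(2/\varepsilon))$, even if the requests of one node are fixed arbitrarily.*

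*Proof.* Let $Z(V)$ be the number of distinct nodes that request during an interval $V$, and put $\beta=k/(1+\varepsilon/3)$. Suppose that $q(t)\ge x\ge6k/\varepsilon$.

Let $u_0=t$, and let $u_{j+1}$ be the step at which the node heading the queue at step $u_j$ joined it. Write $q_j=q(u_j)$ and $V_j=[u_{j+1},u_j]$. The queue discipline gives
$$q_j\le Z(V_j),\qquad q_{j+1}>k(u_j-u_{j+1}).$$
As long as $Z(V_j)\le\beta|V_j|$, these imply
$$q_{j+1}>(1+\varepsilon/3)q_j-k\ge(1+\varepsilon/6)q_j .$$
The queue never holds more than $n$ nodes, so there is a first $j$ with $z:=Z(V_j)>\beta|V_j|$. For this $j$ we have $z\ge q_j\ge x$ and
$$t-u_j\le q_1+\dots+q_j\le7z/\varepsilon .$$

Thus, for some integer $z\ge x$ and some step $u\in[t-7z/\varepsilon,t]$, at least $z$ nodes request in the $\lfloor z/\beta\rfloor$ steps ending at $u$. Fix $z$ and $u$. Apart from the one fixed node, this count is a sum of independent indicators with mean at most
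$$z\,\frac{1+\varepsilon/3}{1+\varepsilon}\le(1-\varepsilon/3)z .$$
It must reach $z-1\ge(1-\varepsilon/6)z$. By a Chernoff bound, this has probability at most $e^{-\varepsilon^2z/72}$. Therefore
$$\Pr[q(t)\ge x]\le\sum_{z\ge x}\frac{8z}{\varepsilon}\,e^{-\varepsilon^2z/72}.$$
For a large absolute constant $C_0$, these probabilities sum to $O(1)$ over all $x\ge6k/\varepsilon+C_0\varepsilon^{-2}\log(2/\varepsilon)$. The bound on $\mathbb E[q(t)]$ follows. ∎

*Proof of Theorem 3.* Take $\theta=\Gamma/(\varepsilon c)$, $M=\lceil n/(\varepsilon c)\rceil$ and $k=\lceil(1+5\varepsilon)c\rceil$. Let $\mathcal R$ be the $n$-schedule that serves every request immediately. By stationarity and the random phases, the expected number $y$ of requests is the same at every step.

To bound $y$, compare $\mathcal R$ with any $c$-schedule $\mathcal S$. Set aside the first and last gap of $\mathcal R$ at each node. Of the other gaps, at most $n(T/M+1)$ end in a forced request, and at most $cT$ are split by a probe of $\mathcal S$. Each remaining gap has $F(e)\ge\theta$ and is covered with $L=1$. By Lemma 2, the expected number of these is at most $\operatorname{cost}_T(\mathcal S)/\theta$. Letting $T\to\infty$ and taking the infimum over $\mathcal S$,
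$$y\le n/M+c+\mathrm{OPT}/\theta\le(1+2\varepsilon)c\le k/(1+\varepsilon).$$

Every gap $[r,f)$ of $\mathcal R$, except the first at its node, satisfies $F_i(r,f-1)<\theta$. The difference $W_i(r,f)-W_i(r,f-1)$ is the number of items in the gap. The first gaps have length at most $M$ and do not affect the long-run cost. By Lemma 1,
$$\operatorname{cost}(\mathcal R)\le\theta y+\Lambda\le(2+1/\varepsilon)\Gamma+\Lambda .$$

An item that $\mathcal R$ discovers at step $t$ is discovered by the actual schedule at most $q(t)/k$ steps later. Condition on the process and phase of the item's node. These determine the node's items and requests, and are independent of the other nodes' requests. Lemma 5 then bounds the expected extra delay of each item by $O(\varepsilon^{-2}\log(2/\varepsilon))$. Items are generated at total rate $\Lambda$, which completes the proof. ∎

### 4.6 On an Adaptive Algorithm for Unknown Parameters

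We return to processes that start at time $0$. Each node is hidden Markov with $m$ states, and its observation is just $a_i(t)\in\{0,1\}$. The algorithm knows $m$, but not the initial distributions, transition matrices or generating probabilities. We pad smaller chains to exactly $m$ states.

Let $\tilde{\mathbb P}$ be the law of a node whose parameters are chosen independently as follows. The initial state is uniform, each row of the transition matrix is uniform on the simplex, and each generating probability is uniform on $[0,1]$. Let $\tilde F_i(s,t)$ be the forecast computed from $H_i(s)$ under $\tilde{\mathbb P}$.

> **Algorithm Adaptive-LEWF.** For $t=1,2,\dots$:
>
> - If $t$ is odd, probe the next $c$ nodes in a fixed cyclic order.
> - If $t$ is even, probe $c$ nodes with the largest values of $\tilde F_i(s_i,t)$.

Under $\tilde{\mathbb P}$, the probability of a state sequence together with its outputs depends only on $m^2+2m$ transition and output counts. Dynamic programming over these counts computes each forecast at step $t$ in time $(t+1)^{O(m^2)}$, which is polynomial for fixed $m$.

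**Theorem 4.** *Let the nodes be independent and hidden Markov, with $m$ states and Bernoulli outputs. Let $\mathcal A$ be the schedule of Adaptive-LEWF. For every $T\ge1$ and every $c$-schedule $\mathcal S$, which may know all the parameters,*
$$\operatorname{cost}_T(\mathcal A)\le2^{O(m^2)}\operatorname{cost}_T(\mathcal S)+\frac{320\,m^2n^3}{c^2}\ln(T+1).$$

The proof needs two lemmas. For a gap $e=[r,f)$ of $\mathcal A$ at node $i$, let $p_e$ and $\tilde p_e$ be the conditional laws of $a_i(r),\dots,a_i(f-1)$ given $H_i(r)$, under the true law and under $\tilde{\mathbb P}$. Let $\kappa(e)=\mathrm{KL}(p_e\,\|\,\tilde p_e)$. The first lemma applies a standard estimate from universal coding [7] to the gaps.

**Lemma 6.** $\ \mathbb E\sum_e\kappa(e)\le2nm^2\ln(T+1)$.

*Proof.* Consider a sequence of $N$ symbols from an alphabet of size $k$, with counts $N_1,\dots,N_k$. Under the uniform prior on distributions, its probability is
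$$\binom{N+k-1}{k-1}^{-1}\binom{N}{N_1,\dots,N_k}^{-1}\ \ge\ (N+1)^{-(k-1)}\prod_j\xi_j^{N_j}$$
for every probability vector $\xi$.

Fix a node with true law $\mathbb P$. Apply this bound to the $m$ rows of its transition matrix and to its $m$ output distributions. The initial state loses a further factor of at most $m$. Summing over state sequences, every output sequence $\omega$ of length $T$ satisfies
$$\mathbb P(\omega)\le m(T+1)^{m^2}\,\tilde{\mathbb P}(\omega).$$

The logarithm of $\mathbb P(\omega)/\tilde{\mathbb P}(\omega)$ is the sum, over the gaps at this node, of the values $\ln(p_e/\tilde p_e)$ at the observed outputs. By Lemma 1(a) and independence, the term of a gap starting at $r$ has conditional mean $\kappa(e)$ given $\mathcal G_r$. So each node contributes at most $\ln m+m^2\ln(T+1)\le2m^2\ln(T+1)$. ∎

The odd steps ensure that every gap of $\mathcal A$ has length at most $D=2\lceil n/c\rceil\le4n/c$.

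**Lemma 7.** *Every gap $e$ of $\mathcal A$ satisfies*
$$F(e)\le2\tilde F(e)+2D^2\kappa(e),\qquad\tilde F(e)\le2F(e)+2D^2\kappa(e).$$

*Proof.* As a function of the outputs in the gap, $W=W(e)$ takes values in $[0,D^2]$. By the triangle inequality in $\ell_2$,
$$\Bigl(\sqrt{F(e)}-\sqrt{\tilde F(e)}\Bigr)^2\le\sum W\cdot\bigl(\sqrt{p_e}-\sqrt{\tilde p_e}\bigr)^2\le D^2\kappa(e).$$
The last step uses the standard inequality $\sum(\sqrt p-\sqrt{\tilde p})^2\le\mathrm{KL}(p\,\|\,\tilde p)$. Both claims now follow from $(x+y)^2\le2x^2+2y^2$. ∎

*Proof of Theorem 4.* Let $K=81^{m+1}$ and $w_0=m+1$, and let $L$ be the least power of two with $L\ge504K$. By Theorem 2, the true forecasts are $(K,w_0)$-doubling. So are the forecasts $\tilde F_i$, since they are posterior averages of hidden Markov forecasts.

Apply Lemma 7, then Lemma 4 with $I=\tilde F$, $\alpha=3$ and $\sigma=1$, and then Lemma 7 again:
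$$\begin{aligned}\sum_eF(e)&\le2\sum_e\tilde F(e)+2D^2\sum_e\kappa(e)\\&\le4\sum_{e\text{ covered}}\tilde F(e)+2D^2\sum_e\kappa(e)\\&\le8\sum_{e\text{ covered}}F(e)+10D^2\sum_e\kappa(e).\end{aligned}$$
Taking expectations and using Lemmas 1, 2 and 6,
$$\operatorname{cost}_T(\mathcal A)\le8\,C(L)\operatorname{cost}_T(\mathcal S)+20D^2nm^2\ln(T+1).$$
Finally, $C(L)=2^{O(m^2)}$ and $D\le4n/c$. ∎
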